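# Ridge Bias and Minimax Recovery of Modulated Multivariate Oscillations in White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds are derived for the recovery, at a given time, of an $N$-channel oscillation obeying a local modulation expansion of order $m$ whose remainder is bounded at every lag. No constant depends on $N$. For $m\ge3$ and well-localized, nearly symmetric wavelets, the ridge bias formula of Lilly and Olhede is proved without its residual term. The allowed wavelet duration grows from order $\delta^{-1/2}$ to order $\delta^{-1}$, where $\delta$ is the modulation strength, and this order is best possible. Corrected ridge estimates are then constructed for any $m>1$, given the order, the modulation rate and the normalized level $\rho$ of Gaussian white noise. Let $M$ be the number of resolvable frequencies searched. If $(\rho+N\rho^2)\log M$ is small, the minimax error of the joint instantaneous frequency is of exact order $(\rho+N\rho^2)^{(m-1)/(2m+1)}$. Exact orders are also found in this regime for the signal and, when $m>2$, for its squared curvature. If $(\rho+N\rho^2)\log M$ is large, no method can locate the frequency.

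## I. Introduction

Records from ocean floats, seismometers and electrode arrays often contain one oscillation shared among many channels. Its frequency drifts, as do the amplitudes and relative phases of the channels, and these properties must be inferred in the presence of noise.

For a single channel, a standard tool is wavelet ridge analysis [2], [3], whose bias was studied in [4]. Lilly and Olhede [1] extended both the method and the bias analysis to $N$ channels. For modulation strength $\delta$ and wavelet duration $P\le\sqrt{2/\delta}$, they found that a ridge lies within relative distance $O(\delta^2)$ of the joint instantaneous frequency, and that the leading bias is proportional to the signal's curvature. Their expansion retains an implicitly defined residual, and the effect of noise is not quantified.

Other analyses mostly concern one channel. Iatsenko, McClintock and Stefanovska [5] observed that a flat-peaked wavelet raises the order of the ridge error. Higher-order frequency estimates appear in [6], and with deterministic error bounds in [7]. Liu, Sheu and Wu [8] bounded the probability that noise displaces a ridge. The closest statistical work is that of Riedel [9], who balanced bias against variance for one channel with a given carrier frequency. His exponent $2/7$ is the case $N=1$, $m=3$ below, and rates of this kind for linear functionals are classical [10]. We know of no earlier result giving the attainable accuracy of the joint frequency or curvature as a function of $N$.

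This paper improves the result of [1] in three steps.

1. For $m\ge3$ and wavelets satisfying (9), Theorem 1 removes the residual, proves uniqueness of the ridge over a stated range of scales, and extends the bias formula to $P\le c/\delta$.
2. In white noise weak enough for the ridge to be located, and with the model parameters known, Theorem 2 gives corrected estimates whose bias has the full order allowed by the signal's smoothness.
3. Theorem 3 shows that in this setting no estimator has a better worst-case error, apart from a constant factor independent of $N$.

The central device is to multiply the outputs of filters of *different* durations, pairing each short filter with a long one. For large $N$ this is polynomially more accurate than any use of one of these filters and its time derivative.

Several ideas are borrowed. The local expansion is from [1], and flat-top filters are standard [11]. The pairing of durations is Smolyak's hyperbolic cross [12]. The product smoothness that it exploits was used for covariance estimation by Cai and Yuan [13]. The lower bounds use classical testing arguments [10], [14] and a spiked-covariance calculation of the kind found in [15].

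Section II gives background and Section III the signal model. Ridge bias is treated in Section IV, the corrected estimates in Section V, and optimality in Section VI. The longer calculations are in the appendices.

## II. Background

### A. Statement of the Problem

The observation is
$$\mathbf x_o(t)=\mathbf x(t)+\mathbf x_r(t),\tag{1}$$
where $\mathbf x$ is square-integrable with values in $\mathbb R^N$. The residual is Gaussian white noise: for real $\zeta\in L^2$, the vector $\int\zeta\,\mathbf x_r$ is centered normal with covariance $\sigma^2\|\zeta\|^2I$. At a fixed time $t$ we wish to estimate the oscillation, its frequency and its curvature.

The letters $c,C$ denote positive constants that may change from line to line. They, and the constants implied by $O(\cdot)$ and $\asymp$, depend only on the order $m$, and in Section IV also on a wavelet constant $B$.

### B. Fundamentals

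Let $\Pi$ be the projection onto positive frequencies. The analytic signal is $\mathbf x_+=2\Pi\mathbf x$, and $\mathbf x=\Re\,\mathbf x_+$. With $a=\|\mathbf x_+(t)\|$, the joint instantaneous frequency is
$$\omega_{\mathbf x}=\Im\{\mathbf x_+^H(t)\mathbf x_+'(t)\}/a^2.\tag{2}$$

Let $\psi$ be an analytic wavelet whose Fourier transform $\Psi$ peaks at frequency one, with $\Psi(1)=2$. Its duration is $P=\sqrt{-\Psi''(1)/2}$. The transform of the noise-free signal is
$$\mathbf w(t,s)=\int\psi^*(\tau)\,\mathbf x(t+s\tau)\,d\tau=\frac12\int\psi^*(\tau)\,\mathbf x_+(t+s\tau)\,d\tau.\tag{3}$$
A *ridge point* is a scale $\hat s$ at which $\partial_s\|\mathbf w\|=0$ and $\partial_s^2\|\mathbf w\|<0$. The estimates of [1] are
$$\hat{\mathbf x}_\psi=\mathbf w(t,\hat s),\qquad \hat\omega_\psi=\left.\frac{\Im\{\mathbf w^H\partial_t\mathbf w\}}{\|\mathbf w\|^2}\right|_{s=\hat s}.\tag{4}$$

## III. Oscillations of Arbitrary Order

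**Definition 1.** Let $m>1$ be real and let $\nu>0$. The signal is a *modulated oscillation of order $m$ and rate $\nu$* at time $t$ if $a>0$, $\omega_{\mathbf x}>0$, and there are deviation vectors $\tilde{\mathbf x}_p$, for integers $0\le p<m$, such that
$$\|\tilde{\mathbf x}_p\|\le a\nu^p\tag{5}$$
and, for every real $\tau$,
$$\Big\|e^{-i\omega_{\mathbf x}\tau}\mathbf x_+(t+\tau)-\sum_{p<m}\frac{\tau^p}{p!}\tilde{\mathbf x}_p\Big\|\le a|\nu\tau|^m.\tag{6}$$
The modulation strength is $\delta=\nu/\omega_{\mathbf x}$. For $m>2$ the joint instantaneous curvature is $\xi_{\mathbf x}=\|\tilde{\mathbf x}_2\|/a$.

For $m=3$ this is the model of [1], with the remainder controlled at all lags. At large lags (6) only limits growth. If it holds for $|\nu\tau|\le1$ and $\|\mathbf x_+\|\le C_0a$ everywhere, then it holds for all $\tau$ once $\nu$ is multiplied by a constant depending on $C_0$. The polarization, that is, the direction of $\mathbf x_+$ in $\mathbb C^N$, is allowed to vary.

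Define the normalized envelope $\mathbf g(u)=a^{-1}e^{-iu/\delta}\mathbf x_+(t+u/\nu)$. Then
$$\mathbf g(u)=\sum_{p<m}\frac{u^p}{p!}\mathbf g_p+\boldsymbol\epsilon(u),\qquad \|\boldsymbol\epsilon(u)\|\le|u|^m,\tag{7}$$
where $\mathbf g_p=\tilde{\mathbf x}_p/(a\nu^p)$, $\|\mathbf g_0\|=1$ and $\|\mathbf g_p\|\le1$. By (2), the product $\mathbf g_0^H\mathbf g_1$ is real.

## IV. The Bias of the Wavelet Ridge

### A. Conditions on the Wavelet

For $P\ge1$, write the wavelet in terms of a twice continuously differentiable window $k$ with Fourier transform $K$:
$$\psi(\tau)=\frac2P\,e^{i\tau}k(\tau/P),\qquad \Psi(\omega)=2K(P(\omega-1)).\tag{8}$$
Thus $K(0)=1$, $K'(0)=0$ and $K''(0)=-1$. We assume that $K$ is real and that, for some constant $B$,
$$\begin{gathered}|K(y)|\le1-\frac{\min(y^2,1)}B,\qquad |K'''(0)|\le\frac BP,\\ \int(1+|u|)^{m+2}\big(|k|+|k'|+|k''|\big)\,du\le B.\end{gathered}\tag{9}$$
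These require a single dominant peak, near symmetry, and decay in time.

Appendix A verifies (9) for the generalized Morse wavelets with fixed $\gamma$ and $\beta\ge m+6$, with $B$ independent of $\beta$. The decay requirement is stronger than in [1], and the very short wavelet with $\beta=3$ used in the application there is not covered.

### B. The Ridge and Its Bias

**Theorem 1.** *Let $m\ge3$, let the signal satisfy Definition 1, and let the wavelet satisfy (9). There are constants $c,C$, depending only on $m$ and $B$, such that the following holds whenever $h:=P\delta\le c$.*

*The norm $\|\mathbf w(t,s)\|$ has a unique maximizer $\hat s$ over $0<s\le2/\omega_{\mathbf x}$. It is a ridge point, and*
$$|\hat s\,\omega_{\mathbf x}-1|\le C(\delta^2+P^2\delta^3),\tag{10}$$
$$\Big\|\hat{\mathbf x}_\psi-\mathbf x_+(t)-\frac{P^2}2\frac{\tilde{\mathbf x}_2}{\omega_{\mathbf x}^2}\Big\|\le Ca\big(\delta h^2+h^{\min(m,4)}\big),\tag{11}$$
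$$\Big|\hat\omega_\psi-\omega_{\mathbf x}-\frac{P^2}2\frac{\Im\{\tilde{\mathbf x}_0^H\tilde{\mathbf x}_3-\tilde{\mathbf x}_1^H\tilde{\mathbf x}_2\}}{a^2\omega_{\mathbf x}^2}\Big|\le C\nu\big(\delta h^2+h^{\min(m-1,4)}\big).\tag{12}$$
*When $m=3$, set $\tilde{\mathbf x}_3=0$.*

In the range $P^2\delta\le2$ of [1], the right side of (10) is $O(\delta^2)$. That of (11) is $O(a\delta^2)$ if $m\ge4$, and $O(a\delta^{3/2})$ if $m=3$. These bounds include the residual left open in [1].

*Proof.* Put $\lambda=s\omega_{\mathbf x}$ and $y=P(\lambda-1)$. By (3) and (8),
$$\mathbf W(y):=\frac{\mathbf w(t,s)}a=\int k^*(u)e^{iyu}\,\mathbf g(h\lambda u)\,du.\tag{13}$$
Inserting (7) gives
$$\mathbf W(y)=\sum_{p<m}\frac{(-ih\lambda)^p}{p!}K^{(p)}(y)\,\mathbf g_p+\mathbf R(y),\tag{14}$$
where $\mathbf R(y)=\int\lambda^{-1}k^*(v/\lambda)e^{iyv/\lambda}\boldsymbol\epsilon(hv)\,dv$.

For $|y|\le\frac12$ we have $\frac12\le\lambda\le\frac32$. The kernel in $\mathbf R$ and its first two $y$-derivatives are then bounded by $C(1+|v|)^2(|k|+|k'|+|k''|)(v/\lambda)$. Hence $\mathbf R$, $\mathbf R'$ and $\mathbf R''$ are $O(h^m)$. By (9), the derivatives of $K$ of order at most $m+2$ are bounded.

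Let $S=\|\mathbf W\|^2$. Its term of first order in $h$ vanishes, because $K$ and $\mathbf g_0^H\mathbf g_1$ are real. Therefore
$$S=K^2+h^2\lambda^2\big[K'^2\|\mathbf g_1\|^2-KK''\,\Re\{\mathbf g_0^H\mathbf g_2\}\big]+O(h^3)\tag{15}$$
on $|y|\le\frac12$, and the error estimate also holds for two derivatives.

Since $(K^2)''(0)=-2$, there is a constant $y_0\le\frac12$ such that $S''\le-1$ on $[-y_0,y_0]$ for small $h$. Differentiating (15) gives
$$S'(0)=h^2\big[2/P-K'''(0)\big]\Re\{\mathbf g_0^H\mathbf g_2\}+O(h^3)=O(h^2/P+h^3).$$
So $S'$ has exactly one zero $\hat y$ in this interval. It is a ridge point, and $|\hat y|\le|S'(0)|$. Division by $P$ gives (10).

For all $0<\lambda\le2$, (13) yields $\|\mathbf W-K\mathbf g_0\|\le Ch$. Thus for $|y|\ge y_0$ and small $h$,
$$\|\mathbf W(y)\|\le1-y_0^2/B+Ch<1-Ch\le\|\mathbf W(0)\|.$$
This proves that the maximizer is unique.

At $\hat y$ we have
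$$K=1+O(\hat y^2),\quad K'=O(|\hat y|),\quad \lambda^2K''=-1+O(|\hat y|),\quad K'''=O(1/P+|\hat y|).$$
Also $h|\hat y|=O(\delta h^2+h^4)$. Substitution in (14) gives
$$\mathbf W(\hat y)=\mathbf g_0+\tfrac12h^2\mathbf g_2+O\big(\delta h^2+h^{\min(m,4)}\big),$$
which is (11).

For the frequency, set $\mathbf V=(\partial_t\mathbf w-i\omega_{\mathbf x}\mathbf w)/(a\nu)$. Moving the time shift onto the window, and then integrating the polynomial part of (7) by parts, we find for $|y|\le\frac12$
$$\mathbf V=-\frac1{h\lambda}\int\partial_u\big[k^*(u)e^{iyu}\big]\mathbf g(h\lambda u)\,du=\sum_{p<m-1}\frac{(-ih\lambda)^p}{p!}K^{(p)}(y)\,\mathbf g_{p+1}+O(h^{m-1}).$$
As before, $\mathbf V(\hat y)=\mathbf g_1+\frac12h^2\mathbf g_3+O(\delta h^2+h^{\min(m-1,4)})$. Now substitute the two expansions in
$$\hat\omega_\psi-\omega_{\mathbf x}=\nu\,\Im\{\mathbf W^H\mathbf V\}/\|\mathbf W\|^2.$$
Since $\Im\{\mathbf g_0^H\mathbf g_1\}=0$ and $\|\mathbf W\|^2=1+O(h^2)$, this gives (12). ∎

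### C. The Limit on the Duration

The condition $P\delta\le c$ can be improved only in its constant. To see this, let $\delta=\nu/\omega\le1$. Take a real $b\in L^2$ with $b(0)=1$ whose Fourier transform is nonnegative and supported in $[-\nu/8,\nu/8]$. Consider, at $t=0$,
$$\mathbf x_+(\tau)=2^{-1/2}\,b(\tau)\,e^{i\omega\tau}\big[e^{i\nu\tau/2}\ \ e^{-i\nu\tau/2}\big]^T.$$
Here $a=1$, $\omega_{\mathbf x}=\omega$ and $\|\mathbf g^{(p)}\|\le(5/8)^p$ everywhere. Taylor's theorem shows that Definition 1 holds for every $m\ge3$.

Each channel of $\mathbf w(0,s)$ is $2^{-1/2}$ times an average of values $K(y)$. If $s\omega\ge1$, the first channel involves only $y\ge3P\delta/8$. If $s\omega\le1$, the second involves only $y\le-3P\delta/8$. By (9), $|K(y)|\le B/|y|$. So when $P\delta\ge6B$, one channel loses at least half its amplitude, and $\|\mathbf w(0,s)-\mathbf x_+(0)\|\ge2^{-3/2}$ at *every* scale.

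## V. Corrected Ridge Estimates

Theorem 1 shows that the ridge bias stays at order $h^2$ however smooth the signal is. Shortening the wavelet reduces the bias but admits more noise, so the two errors are now treated together.

### A. The Signal Class

Let $\mathcal C$ be the set of signals satisfying Definition 1 with $a\ge A>0$ and $\omega_1\le\omega_{\mathbf x}\le\omega_2$. We assume $\omega_1\ge\nu$ and $\omega_2-\omega_1\ge\nu$, and we take $m,\nu,A,\omega_1,\omega_2,\sigma$ as known. Define
$$\rho=\frac{\sigma^2\nu}{A^2},\qquad \eta=\rho+N\rho^2,\qquad M=1+\frac{\omega_2-\omega_1}\nu.\tag{16}$$
Thus $\rho$ compares the noise in one channel, over one modulation time, with the signal power summed over all channels. For the curvature we also need
$$\kappa=\frac{m-2}{2m+1},\qquad L=\log\Big(e+\frac1{N\rho^2}\Big).$$
In constructions and proofs we choose units with $t=0$ and $\nu=A=1$, so that $\sigma^2=\rho$.

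### B. A Bank of Filters

Fix a smooth even function $F$ with $0\le F\le1$, equal to one on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. Let $f$ be its inverse Fourier transform, and put $f_j(u)=2^jf(2^ju)$ for $j\ge0$. For a trial frequency $\theta$ and an integer $0\le p\le2$ with $p<m$, define
$$\mathbf w_{j,p}(\theta)=2\int(\Pi\zeta)^*\,\mathbf x_o\,du,\qquad \zeta(u)=(-1)^pe^{i\theta u}f_j^{(p)}(u).\tag{17}$$
When $2^j\le\theta$, the vector $\mathbf w_{j,0}$ is an analytic wavelet transform with a flat-topped wavelet of duration $2^{-j}$, and $\mathbf w_{j,p}$ is its $p$th demodulated time derivative.

The mean of (17) is $\bar{\mathbf w}_{j,p}=\int\zeta^*\mathbf x_+$. Its noise is circular Gaussian and independent across channels. The covariance per channel between filters $\zeta$ and $\zeta'$ is $4\rho\int(\Pi\zeta)^*\,\Pi\zeta'$.

Put $\mathbf d_{j,p}=\mathbf w_{j,p}-\mathbf w_{j-1,p}$, with $\mathbf w_{-1,p}=0$. For a finite symmetric set $\Gamma$ of index pairs, define
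$$\hat G_{pq}=\sum_{(j,n)\in\Gamma}\Big(\mathbf d_{j,p}^H\mathbf d_{n,q}-\mathbb E_0\big[\mathbf d_{j,p}^H\mathbf d_{n,q}\big]\Big),\tag{18}$$
where $\mathbb E_0$ is the known expectation under noise alone. The matrix $\hat G$ is Hermitian.

To see what it estimates, let $\Delta=\omega_{\mathbf x}-\theta$. Let $\mathbf z_p$ be the $p$th derivative at zero of $e^{i\Delta u}\sum_{q<m}u^q\tilde{\mathbf x}_q/q!$, and put $G_{pq}=\mathbf z_p^H\mathbf z_q$. Then
$$\mathbf z_0=\mathbf x_+(0),\qquad \mathbf z_1=\tilde{\mathbf x}_1+i\Delta\mathbf z_0,\qquad \tilde{\mathbf x}_2=\mathbf z_2-2i\Delta\mathbf z_1-\Delta^2\mathbf z_0.$$
Consequently
$$\Delta=\frac{\Im G_{01}}{G_{00}},\qquad \xi_{\mathbf x}^2=\frac{\mathbf c^HG\mathbf c}{G_{00}},\qquad \mathbf c=[-\Delta^2\ \ {-2i\Delta}\ \ 1]^T.\tag{19}$$

### C. The Estimates and Their Errors

Fix a level $j_0\ge1$, specified below and depending only on $m$, and let $D=2^{j_0}$. The *coarse ridge* $\hat\theta$ maximizes
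$$T(\theta)=\|\mathbf w_{j_0,0}(\theta)\|^2-\mathbb E_0\|\mathbf w_{j_0,0}(\theta)\|^2$$
over the points $\omega_1,\omega_1+1,\dots$ of the band. The following are evaluated at $\theta=\hat\theta$, for an integer $J\ge0$.

- **Signal.** Set $\hat{\mathbf x}=\mathbf w_{J,0}$.
- **Frequency.** Take $\Gamma=\{j+n\le J\}$. Set $\hat\omega=\hat\theta+\Im\hat G_{01}/\hat G_{00}$, with the ratio clipped to $[-D,D]$.
- **Curvature.** Let $J_1,J_2\ge0$ be the least integers with $2^{-J_1(2m+1)}\le\rho$ and $2^{-J_2(2m+1)}\le N\rho^2/L$. Take $\Gamma=\{j,n\le J_1,\ j+n\le J_2\}$. Let $\hat\Xi$ be the expression (19) for $\xi_{\mathbf x}^2$, evaluated at $\hat G$ and clipped to $[0,1]$.

Ratios are set to zero if $\hat G_{00}\le0$. We write $\operatorname{rms}(X)=(\mathbb E\|X\|^2)^{1/2}$.

**Theorem 2.** *Let $m>1$. There are constants $c,C$, depending only on $m$, such that if $\eta\log M\le c$, then for every signal in $\mathcal C$ and every $h=2^{-J}$,*
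$$\operatorname{rms}\big(\hat{\mathbf x}-\mathbf x_+(t)\big)\le Ca\Big[h^m+\sqrt{N\rho/h}\Big],\tag{20}$$
$$\operatorname{rms}(\hat\omega-\omega_{\mathbf x})\le C\nu\Big[h^{m-1}+\sqrt{\eta/h^3}\Big].\tag{21}$$
*If also $m>2$ and $\sigma>0$, then*
$$\operatorname{rms}(\hat\Xi-\xi_{\mathbf x}^2)\le C\nu^4\Big[\rho^\kappa+L^{1-\kappa}(N\rho^2)^\kappa\Big].\tag{22}$$

As in Theorem 1, $h$ is a filter duration measured in modulation times. The two biases of order $h^2$ found there have become $h^m$ and $h^{m-1}$.

The proof uses the following lemma, established in Appendix B.

**Lemma 1.** *Fix $\theta$ with $|\Delta|\le D$, and suppose $\Gamma\subset\{0,\dots,J\}^2$. Then*
$$\|\bar{\mathbf w}_{j,p}-\mathbf z_p\|\le Ca\,2^{-j(m-p)},\tag{23}$$
$$\begin{aligned}\frac{\operatorname{rms}(\hat G_{pq}-G_{pq})}{Ca^2}\le{}&\sum_{(j,n)\notin\Gamma}2^{-j(m-p)-n(m-q)}+\sqrt\rho\;2^{J(\max(p,q)+1/2)}\\&+\Big[N\rho^2\sum_{(j,n)\in\Gamma}2^{j(2p+1)+n(2q+1)}\Big]^{1/2}.\end{aligned}\tag{24}$$

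*Proof of Theorem 2.* Take $c\le\log2$, so that $\eta\le1$.

*Locating the ridge.* By (7), for every $\theta$,
$$\big\|\bar{\mathbf w}_{j_0,0}(\theta)-F(\Delta/D)\,\mathbf x_+(0)\big\|\le Ca\int|f_{j_0}|\big(|u|+|u|^m\big)\,du\le Ca\,2^{-j_0}.$$
Choose $j_0$ to make this at most $a/10$. The mean then has norm at most $1.1a$ everywhere, and at most $0.1a$ when $|\Delta|\ge D$. It has norm at least $0.9a$ at a grid point with $|\Delta|\le1$.

Let $\mathbf Z$ be the noise in this filter output, with variance $v\le C\rho$ per channel. Then
$$T-\|\bar{\mathbf w}\|^2=2\Re\{\bar{\mathbf w}^H\mathbf Z\}+\big(\|\mathbf Z\|^2-Nv\big).$$
The first term is normal with variance at most $Ca^2\rho$. For the second, Bernstein's inequality [16] gives
$$\mathbb P\big(\big|\|\mathbf Z\|^2-Nv\big|>y\big)\le2\exp\Big[-c\min\Big(\frac{y^2}{Nv^2},\frac yv\Big)\Big].$$
Since $a\ge1$, each term exceeds $0.15a^2$ in modulus with probability at most $2e^{-c_1/\eta}$, for some $c_1>0$. If this happens at no grid point, then $T\ge0.51a^2$ at the nearby point and $T\le0.31a^2$ at all distant ones.

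The event $\mathcal B=\{|\hat\theta-\omega_{\mathbf x}|>D\}$ therefore has probability at most $4Me^{-c_1/\eta}$. If $\eta\log M\le c_1/8$, then
$$M\,\mathbb P(\mathcal B)^{1/2}\le2e^{-c_1/(4\eta)}\le C\eta.\tag{25}$$

*Reduction to a fixed frequency.* On $\mathcal B$ the frequency error is at most $CM$ and the curvature error is at most one. By (25), both contribute at most $C\eta$ to the rms error, which is absorbed in (21) and (22).

For the signal, $\|\bar{\mathbf w}_{J,0}(\theta)\|\le Ca$ for all $\theta$. Sum over the grid and use the Cauchy–Schwarz inequality with Gaussian fourth moments. The contribution of $\mathcal B$ to the mean squared error is then at most
$$CM\,\mathbb P(\mathcal B)^{1/2}\,(a^2+N\rho/h)\le Ca^2N\rho/h,$$
because $\eta\le\min(1,2N\rho)$.

Outside $\mathcal B$, the ridge takes one of at most $2D+1$ fixed values, and we may add their mean squared errors. It thus suffices to treat a fixed $\theta$ with $|\Delta|\le D$. Then (20) follows from (23) and the noise variance, which is at most $C\rho/h$ per channel.

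*Frequency.* The functions (19) are smooth where $G_{00}>0$ and are unchanged by rescaling $G$. Moreover $G_{00}=a^2$ and $|G_{pq}|\le Ca^2$. Let $e$ be the largest error among the entries of $\hat G$ that an estimate uses. If $e\le a^2/2$, the error of that estimate is at most $Ce/a^2$ by smoothness. Otherwise the same bound holds because of the clipping.

Apply (24) with $(p,q)=(0,1)$ and $\Gamma=\{j+n\le J\}$. The two sums are at most
$$C\sum_{j\ge0}2^{-jm}\,2^{-(J-j)(m-1)}\le C2^{-J(m-1)}\qquad\text{and}\qquad C\sum_{j\ge0}2^j\,2^{3(J-j)}\le C2^{3J}.$$
The bound for $(p,q)=(0,0)$ is smaller term by term. This proves (21).

*Curvature.* Every bound (24) is dominated term by term by the one for $p=q=2$. Up to a constant, that bound is
$$2^{-J_1(m-2)}+\sqrt\rho\,2^{5J_1/2}+(J_2+1)2^{-J_2(m-2)}+\sqrt{N\rho^2(J_2+1)}\;2^{5J_2/2}.$$
The first two terms are of order $\rho^\kappa$. Since $J_2+1\asymp L$, the last two are of order $L(N\rho^2/L)^\kappa$. This proves (22). ∎

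## VI. Optimality

### A. The Minimax Errors

Let $R_{\mathbf x}$, $R_\omega$ and $R_\xi$ be the infima, over all estimators based on (1), of the worst rms error over $\mathcal C$ in estimating $\mathbf x_+(t)$, $\omega_{\mathbf x}$ and $\xi_{\mathbf x}^2$. The errors are divided by $a$, $\nu$ and $\nu^4$, respectively.

**Theorem 3.** *Let $m>1$ and $\sigma>0$, and let $\mathcal C$ be as in Section V-A. There are constants $c,C$, depending only on $m$, such that the following holds for every $N\ge1$. If $\eta\log M\le c$, then*
$$R_{\mathbf x}\asymp\min(1,N\rho)^{\frac m{2m+1}},\qquad R_\omega\asymp(\rho+N\rho^2)^{\frac{m-1}{2m+1}},\tag{26}$$
*and, provided $m>2$,*
$$R_\xi\asymp\rho^\kappa+L^{1-\kappa}(N\rho^2)^\kappa.\tag{27}$$
*If $\eta\log M\ge C$, then $R_\omega\asymp M$.*

The upper bounds follow from Theorem 2. For the frequency take $h\asymp\eta^{1/(2m+1)}$. For the signal take $h\asymp(N\rho)^{1/(2m+1)}$, or use the estimate zero if $N\rho>1$. The bound $R_\omega\le M$ is attained by the constant guess $\omega_1$. The lower bounds are proved in Appendix D.

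The theorem separates three regimes. Suppose that the total signal power and $M$ are fixed and that $\rho$ is small.

- For $N\le1/\rho$, the frequency can be estimated as accurately, up to a constant, as if all the power were in one channel.
- For $1/\rho\ll N\ll1/\rho^2$, the oscillation itself cannot be recovered, yet its frequency and curvature can.
- For $N\gg1/\rho^2$, the frequency is lost as well.

### B. Why One Filter Is Not Enough

The frequency estimate (4) uses a transform and its time derivative at a single scale. The next result, also proved in Appendix D, shows that giving such an estimate a flat-topped wavelet does not make it optimal.

**Proposition 1.** *Fix $j\ge0$ and a frequency $\theta$ in the band, at distance at least $\nu/2$ from its ends. Any estimator of $\omega_{\mathbf x}$ that depends only on $\mathbf w_{j,0}(\theta)$ and $\mathbf w_{j,1}(\theta)$ has worst rms error over $\mathcal C$ at least*
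$$c\,\nu\min(1,N\rho^2)^{\frac{m-1}{2m+2}}.$$

For example, let $m=3$ and $N\asymp\rho^{-3/2}$, with $M$ fixed and $\rho\to0$. The signal cannot be estimated consistently. The frequency error of one filter is at least of order $\rho^{1/8}$, whereas the paired filters attain the optimal order $\rho^{1/7}$.

## VII. Conclusion

For wavelets satisfying (9) and signals of order at least three, the ridge bias formula of [1] holds with an explicit remainder until the wavelet duration reaches a fixed fraction of the modulation time. In white noise with $\eta\log M$ small, corrected ridge estimates attain the minimax order for the signal, the joint frequency and, when $m>2$, the squared curvature.

All results concern a fixed time, and the optimal estimates use known smoothness, modulation rate and noise level. Adaptation to these parameters, correlated noise, and the exact constant in the threshold for $\eta\log M$ have not been treated.

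## Appendix A: The Generalized Morse Wavelets

After rescaling to unit peak frequency, these wavelets have $P^2=\beta\gamma$ and, for $\lambda=1+y/P>0$,
$$K(y)=e^{-\beta\Phi(\lambda)},\qquad \Phi(\lambda)=\frac{\lambda^\gamma-1}\gamma-\log\lambda.$$
Constants here may depend on $\gamma$. We assume $P\ge1$ and $\beta\ge\beta_0=m+6$.

The inequality $\Phi(\lambda)\ge c\min\{(\lambda-1)^2,1\}$ gives the first condition in (9). The identity $K'''(0)=(3-\gamma)/P$ gives the second.

For the third, let $n=\lceil m\rceil+4$. It suffices to bound $\int(1+|y|)^2|K^{(j)}|\,dy$ for $j\le n$, since then $k$, $k'$ and $k''$ are $O((1+|u|)^{-n})$. For $|y|\le P/2$, the chain rule gives $|K^{(j)}|\le C(1+|y|)^je^{-cy^2}$. Elsewhere $\Phi\ge c$, and so
$$|K^{(j)}|\le CP^j\lambda^{-j}(1+\lambda^\gamma)^j\,e^{-\beta_0\Phi(\lambda)}\,e^{-c(\beta-\beta_0)}.$$
Now $e^{-\beta_0\Phi}=C\lambda^{\beta_0}e^{-\beta_0\lambda^\gamma/\gamma}$ and $\beta_0>n$. Hence $K$ is $n$ times continuously differentiable across $\lambda=0$, and this region contributes at most $CP^{j+3}e^{-c\beta}\le C$.

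## Appendix B: Errors of the Filter Bank

This appendix proves Lemma 1. With $\mathbf Q(u)=\sum_{q<m}u^q\tilde{\mathbf x}_q/q!$, we have
$$\bar{\mathbf w}_{j,p}=(-1)^p\int f_j^{(p)}(u)\,e^{i\Delta u}\big[\mathbf Q(u)+a\boldsymbol\epsilon(u)\big]\,du.$$
The remainder contributes at most $a\int|f_j^{(p)}||u|^m\,du=Ca\,2^{-j(m-p)}$.

If $2^j\ge2D$, the flatness of $F$ implies that $\int f_j(u)e^{i\Delta u}u^r\,du$ is one for $r=0$ and zero for integers $r\ge1$. After integration by parts, the polynomial therefore contributes exactly $\mathbf z_p$. For the finitely many smaller $j$, every term is $O(a)$. This proves (23).

Split $\mathbf d_{j,p}=\bar{\mathbf d}_{j,p}+\mathbf Z_{j,p}$ into mean and noise. By (23),
$$\|\bar{\mathbf d}_{j,p}\|\le Ca\,2^{-j(m-p)},\qquad \sum_{j\ge0}\bar{\mathbf d}_{j,p}=\mathbf z_p.$$
The bias of (18) is $-\sum_{(j,n)\notin\Gamma}\bar{\mathbf d}_{j,p}^H\bar{\mathbf d}_{n,q}$. This gives the first term of (24).

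The filter defining $\mathbf d_{j,p}$ passes only $2^{j-2}\le|\omega-\theta|\le2^j$ for $j\ge1$, and only $|\omega-\theta|\le1$ for $j=0$. Its gain is at most $2^{jp}$. So $\mathbf Z_{j,p}$ has variance at most $C\rho\,2^{j(2p+1)}$ per channel, and levels differing by two or more are uncorrelated.

It follows that
$$\operatorname{rms}\big(\bar{\mathbf d}_{j,p}^H\mathbf Z_{n,q}\big)\le Ca\,2^{-j(m-p)}\sqrt\rho\;2^{n(q+1/2)}.$$
Sum this over $\Gamma$, and do the same with the two factors exchanged. Since $a\ge1$, this gives the second term of (24).

Finally, in any one channel, the fourth-moment formula for circular Gaussian variables gives
$$\operatorname{Var}\sum_\Gamma Z_{j,p}^*Z_{n,q}=\sum_{(j,n)\in\Gamma}\ \sum_{(j',n')\in\Gamma}\mathbb E\big[Z_{j,p}^*Z_{j',p}\big]\,\mathbb E\big[Z_{n,q}Z_{n',q}^*\big].$$
Only terms with $|j-j'|\le1$ and $|n-n'|\le1$ survive. The sum is thus at most $C\rho^2\sum_\Gamma2^{j(2p+1)+n(2q+1)}$. Adding the variances of the $N$ independent channels gives the third term. ∎

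## Appendix C: Test Signals

Let $b(u)=f(\alpha u)/f(0)$, where $0<\alpha\le\frac14$. This function is real and even, has spectrum in $[-\alpha,\alpha]$, and satisfies $b''(0)<0$.

For $p\in\{0,1,2\}$ with $p<m$, choose a Schwartz function $\varphi_p$ with spectrum in $(1,2)$. We require that its derivatives at zero of orders $0,\dots,\lfloor m\rfloor$ all vanish, except that $\varphi_p^{(p)}(0)=1$. This is possible because the monomials are linearly independent on $(1,2)$. The functions $b$ and $\varphi_p(2^j\,\cdot)$, $j\ge0$, have disjoint spectra and so are orthogonal.

**Lemma 2.** *There is an $\alpha$, depending only on $m$, with the following property. Let $\theta\ge1$ and $\mathbf v\ne0$. Let finitely many vectors $\mathbf v_j$, $j\ge0$, satisfy $\|\mathbf v_j\|\le\|\mathbf v\|$. Then*
$$\mathbf x_+(u)=e^{i\theta u}\Big[b(u)\mathbf v+\alpha\sum_j2^{-jm}\varphi_p(2^ju)\,\mathbf v_j\Big]\tag{28}$$
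*is a square-integrable analytic signal satisfying Definition 1 at $t=0$ with $\nu=1$. Moreover $|\omega_{\mathbf x}-\theta|\le\frac12$ and $a\ge\|\mathbf v\|/2$.*

*Proof.* The spectrum of (28) is positive. By homogeneity take $\|\mathbf v\|=1$. With $n=\lfloor m\rfloor+1$,
$$|\varphi_p(u)-u^p/p!|\le C\min(|u|^n,|u|^p).$$
Since $p<m<n$, two geometric series give
$$\sum_j2^{-jm}\min\big(|2^ju|^n,|2^ju|^p\big)\le C|u|^m.$$
The bracket in (28) therefore equals
$$b(u)\mathbf v+\alpha\,\frac{u^p}{p!}\,\mathbf v'+O(\alpha|u|^m),\qquad \mathbf v'=\sum_j2^{-j(m-p)}\mathbf v_j=O(1).$$
In particular $a=1+O(\alpha)$ and $\Delta=\omega_{\mathbf x}-\theta=O(\alpha)$.

Put $d=\lceil m\rceil-1$, so that $\max(1,p)\le d<m\le d+1$. Let
$$\mathbf H(u)=e^{-i\Delta u}\big[b(u)\mathbf v+\alpha u^p\mathbf v'/p!\big].$$
Its derivatives of orders $1,\dots,d+1$ are $O(\alpha)$ on $[-1,1]$. For $|u|\ge1$ we have $\mathbf H(u)-\mathbf H(0)=O(\alpha|u|^d)$. Thus its Taylor coefficients of orders $1,\dots,d$ are $O(\alpha)$, and its Taylor remainder is $O(\alpha|u|^m)$ for all $u$. A sufficiently small $\alpha$ gives (5) and (6). ∎

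We fix this $\alpha$ from now on.

## Appendix D: Lower Bounds

### A. Two Tools

The first tool is the usual reduction to testing [10]. Suppose that two priors each give probability at least $0.9$ to members of $\mathcal C$ whose target value is, respectively, at most $y-d$ and at least $y+d$. Suppose also that the two laws of the data are within total variation distance $\frac14$. Then every estimator has rms error at least $d/2$ at some member of $\mathcal C$.

Indeed, under one of the priors the estimate falls on the wrong side of $y$ with probability at least $\frac38$. More than $\frac14$ remains after the exceptional signals are discarded. By Pinsker's inequality, a Kullback–Leibler divergence $\mathrm{KL}\le\frac18$ suffices for the distance condition.

The second tool is a pair of divergence formulas. For two fixed signals,
$$\mathrm{KL}=\frac1{4\rho}\int\|\mathbf x_+^{(1)}-\mathbf x_+^{(2)}\|^2\,du.$$

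Next consider $N$ independent circular Gaussian vectors in $\mathbb C^2$ with covariance $\Sigma_\pm=I+\mathbf q_\pm\mathbf q_\pm^H$, where $\mathbf q_\pm=[\sqrt{r_0}\ \ {\pm\sqrt{r_1}}]^T$. The determinants agree, and $\Sigma_-^{-1}=I-\mathbf q_-\mathbf q_-^H/(1+r_0+r_1)$. Hence
$$\mathrm{KL}=N\big[\operatorname{tr}(\Sigma_-^{-1}\Sigma_+)-2\big]=\frac{4Nr_0r_1}{1+r_0+r_1}.\tag{29}$$

This applies to $\mathbf x_+=(\zeta_0\pm\zeta_1)\mathbf v$ when $\zeta_0,\zeta_1$ are orthogonal analytic functions and $\mathbf v\sim\mathcal{CN}(0,\varsigma I/N)$. The projections of the data on $\zeta_0$ and $\zeta_1$ are then sufficient, and $r_k=\varsigma\|\zeta_k\|^2/(4N\rho)$ for $k=0,1$.

Below, $\mathbf e$ is a fixed real unit vector and $h=2^{-j}$. In parts B–D we take $\theta=\omega_1+\frac12$ and have $\eta\le1$.

### B. The Signal

In (28), take $p=0$, $\mathbf v=2\mathbf e$ and a single $\mathbf v_j\in\{\pm N^{-1/2}\}^N$. Then $\mathbf x_+(0)=2\mathbf e+\alpha h^m\mathbf v_j$ and $1\le a\le3$.

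Changing one sign gives $\mathrm{KL}\le Ch^{2m+1}/(N\rho)$. This is at most $\frac18$ for a suitable $h\asymp\min(1,N\rho)^{1/(2m+1)}$. Conditionally on the other signs, the two-point bound gives a mean squared error of at least $ch^{2m}/N$ in that coordinate. Averaging over the signs and summing over coordinates, as in Assouad's lemma, yields $R_{\mathbf x}\ge ch^m$.

### C. The Frequency

Take $p=1$, $\mathbf v\sim\mathcal{CN}(0,100I/N)$ and a single $\mathbf v_j=\pm i\mathbf v$. Then $a=\|\mathbf v\|$ and $\omega_{\mathbf x}=\theta\pm\alpha h^{m-1}$. The Chernoff bound gives $\mathbb P(a<1)\le(e/100)^N<0.1$.

In (29) we have $r_0\asymp1/(N\rho)$ and $r_1\asymp h^{2m+1}/(N\rho)$. Therefore
$$\mathrm{KL}\le\frac{Ch^{2m+1}}{N\rho^2+\rho}.$$
A suitable $h\asymp\eta^{1/(2m+1)}$ makes this at most $\frac18$. Hence $R_\omega\ge c\,\eta^{(m-1)/(2m+1)}$.

### D. The Curvature

Let $p=2$ and $\mu=m-2$. Then (28) has $a=\|\mathbf v\|$, $\omega_{\mathbf x}=\theta$ and
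$$\tilde{\mathbf x}_2=b''(0)\mathbf v+\alpha\sum_j2^{-j\mu}\mathbf v_j.$$

First take $\mathbf v=\mathbf e$ and a single $\mathbf v_j=\pm\mathbf e$. The two values of $\xi_{\mathbf x}^2$ differ by $4\alpha|b''(0)|h^\mu$, while $\mathrm{KL}\le Ch^{2m+1}/\rho$. This gives $R_\xi\ge c\rho^\kappa$.

It remains to prove $R_\xi\ge cU$, where $U=L^{1-\kappa}(N\rho^2)^\kappa$. We may assume $U\ge C_1\rho^\kappa$ for a large constant $C_1$, since otherwise the preceding bound suffices. Then $N\ge C_1^{1/\kappa}\rho^{-1}L^{1-1/\kappa}$. Because $L\le\log(e+\rho^{-2})$ and $\kappa<\frac12$, it follows that
$$N/L\ge c\,C_1^{1/\kappa},\qquad NU^2\ge c\,C_1^2.\tag{30}$$

Take $\mathbf v=2\mathbf e$ and an odd integer $J$. For $0\le j<J/2$, draw independent $\mathbf v_j\sim\mathcal{CN}(0,I/N)$ and set $\mathbf v_{J-j}=\pm\mathbf v_j$, using the same sign for all $j$. Different pairs occupy disjoint frequency bands, so their divergences add. By (29),
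$$\mathrm{KL}\le\frac{C(J+1)\,2^{-J(2m+1)}}{N\rho^2}.$$
This is at most $\frac18$ for some odd $J$ with $J_2\le J\le J_2+C$. For that choice, $J+1\asymp L$ and $(J+1)2^{-J\mu}\asymp U$.

By Chebyshev's inequality, all $\|\mathbf v_j\|\le2$ except with probability at most $CL/N$. Outside this exception, Lemma 2 places the signal in $\mathcal C$.

The vector $\tilde{\mathbf x}_2$ is circular Gaussian about the mean $2b''(0)\mathbf e$, with covariance $s_\pm I/N$, where
$$s_\pm=\alpha^2\sum_{j<J/2}\big(2^{-j\mu}\pm2^{-(J-j)\mu}\big)^2\le C.$$
So $4\xi_{\mathbf x}^2=\|\tilde{\mathbf x}_2\|^2$ has mean $4b''(0)^2+s_\pm$ and variance at most $C/N$. The two means differ by
$$s_+-s_-=2\alpha^2(J+1)2^{-J\mu}\asymp U.$$
Each prior keeps $4\xi_{\mathbf x}^2$ within a quarter of this gap of its mean, except with probability $C/(NU^2)$. By (30), the exceptional probabilities total less than $0.1$ when $C_1$ is large. The testing bound gives $R_\xi\ge cU$.

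### E. Loss of the Ridge

Let $\mathbf x_+=e^{i\theta u}b(u)\mathbf v$, with $\mathbf v$ uniform on the unit sphere of $\mathbb C^N$. Draw $\theta$ uniformly from a set $\Theta$ of at least $M/6$ unit-spaced points, lying in either the lowest or the highest third of the band. These signals belong to $\mathcal C$ and have $\omega_{\mathbf x}=\theta$. The two thirds are at least $M/6$ apart.

Under pure noise, the expected product of the likelihood ratios of two real signals is $\exp(\langle\mathbf x^{(1)},\mathbf x^{(2)}\rangle/\rho)$. Signals with different $\theta$ are orthogonal. The chi-squared divergence of either mixture from pure noise is therefore
$$\chi^2=\frac{\mathbb E\exp\big(\lambda\,\Re\{\mathbf v^H\mathbf v'\}\big)-1}{|\Theta|},\qquad \lambda=\frac{\|b\|^2}{2\rho},$$
where $\mathbf v'$ is an independent copy of $\mathbf v$.

The variable $\Re\{\mathbf v^H\mathbf v'\}$ is symmetric and bounded by one. Its even moments are at most those of a centered normal variable with variance $1/(2N)$. The expectation is thus at most
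$$\exp\big[\min\{\lambda,\lambda^2/(4N)\}\big]\le e^{C_2/\eta}.$$
If $\eta\log M\ge C_2/\varepsilon$ with $0<\varepsilon\le1$, then $\chi^2\le6(M^\varepsilon-1)/M\le6\varepsilon$. For small $\varepsilon$, both mixtures are within total variation distance $\frac18$ of pure noise. Hence $R_\omega\ge cM$, which completes the proof of Theorem 3. ∎

### F. A Single Filter

Let $\theta$ and $j$ be as in Proposition 1. First take $p=1$, $\mathbf v=\mathbf e$ and $\mathbf v_j=\pm i\mathbf e$ in (28). The two signals differ only at frequencies above $\theta+2^j$, which the filters reject. Their joint frequencies are $\theta\pm\alpha h^{m-1}$, so the worst error is at least $ch^{m-1}$.

Next take $\mathbf x_+=e^{i(\theta\pm\Delta)u}b(u)\mathbf v$, with $0<\Delta\le\frac14$ and $\mathbf v\sim\mathcal{CN}(0,100I/N)$. The spectrum lies where the filter is flat. Given $\mathbf v$, the pair $(\mathbf w_{j,0},h\mathbf w_{j,1})$ therefore has mean $(\mathbf v,\pm i\Delta h\mathbf v)$.

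Its noise covariance per channel is at least $c\rho h^{-1}I$, because $F(y)$ and $yF(y)$ are linearly independent on $y>0$. Adding independent noise cannot increase a divergence. So we may use (29) with $r_0=Ch/(N\rho)$ and $r_1=\Delta^2h^2r_0$, which gives
$$\mathrm{KL}\le\frac{C\Delta^2h^4}{N\rho^2}.$$
The worst error is thus also at least $c\min(1,\sqrt N\rho/h^2)$.

Put $h_*=\min(1,N\rho^2)^{1/(2m+2)}$. The first bound is at least $ch_*^{m-1}$ when $h\ge h_*$, and the second is at least $ch_*^{m-1}$ when $h\le h_*$. This proves Proposition 1. ∎
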